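# ERROR ESTIMATES FOR CONTINUOUS FAMILIES AND MIN–MAX PROBLEMS IN THE EXTENDED RITZ METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Ritz method is investigated for problems whose unknown is a continuous family of functions, such as a mountain-pass path or a sphere in the min–max description of an eigenvalue. Let $G$ be a subset of the unit ball of a Hilbert space. It is proved that every continuous $k$-parameter family with $G$-variation at most one can be approximated uniformly within $\varepsilon$ by a continuous family of linear combinations of $n$ elements of $G$, provided that $n\ge(\sqrt{k+1}+1/\varepsilon)^2$. An example shows that $n\ge k+(1/\varepsilon-2)^2$ may be necessary. As a consequence, min–max values and eigenvalues of order up to $n/2$ are approximated at the same rate as minima. The result also measures the nonconvexity that the method introduces into a smooth convex problem with bounded coefficients. At levels exceeding the infimum by a suitable multiple of $1/n$, every family of dimension $k\le n/20-2$ in a sublevel set can be contracted to a point after raising the level by $O((k+1)/n^2)$. This order is optimal for $k+1\le n^{2/3}$. The results are applied to eigenvalue problems and to kernel methods.

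**Key words.** extended Ritz method, variable-basis approximation, Maurey–Jones–Barron estimate, min–max values, Rayleigh–Ritz method, topology of sublevel sets

**AMS subject classifications.** 41A25, 41A46, 49J35, 58E05, 68T05, 90C26

## 1. Introduction

Many solutions of variational problems are not minimum points. Excited states, higher vibration modes, and transition states are found by minimizing, over a class of paths or spheres, the maximum of a functional along the path or sphere [18]. The classical Ritz method handles them much as it handles minima, because a linear projection maps a continuous family to a continuous family.

The extended Ritz method [24] replaces a linear subspace with the set $span_nG$ of linear combinations of $n$ freely chosen elements of a basis $G$. Kůrková and Sanguineti [14] estimated its error for minimization problems by means of the Maurey–Jones–Barron theorem [4, 11, 17]. By that theorem, about $\varepsilon^{-2}$ terms approximate a function of unit variation within $\varepsilon$, whatever its number of variables. The theorem and its refinements (see, e.g., [19, 22]) treat one function at a time, and continuity is a known difficulty in nonlinear approximation [8, 12].

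So we ask: *how many terms are needed to approximate a $k$-parameter family continuously?* One can approximate the family at the vertices of a fine triangulation and interpolate, which takes $(k+1)\varepsilon^{-2}$ terms. We know of no better general estimate in the literature. One cannot use the same $n$ elements for the whole family, since a curve through $2n$ orthonormal vectors has a point at distance at least $1/\sqrt2$ from any $n$-dimensional subspace.

We show that the answer is $k+\varepsilon^{-2}$, up to a factor that is asymptotically at most two. The error estimate of [14] therefore extends to min–max values over families whose dimension is proportional to $n$.

The same question arises for convex problems, which the extended Ritz method turns into nonconvex programming problems. Sublevel sets of convex functionals are contractible, and one would like to know how much of this property survives. For ReLU networks with $d$ inputs and quadratic loss, Freeman and Bruna [9] joined two points of a sublevel set after raising the level by $O(n^{-1/d})$. For Lipschitz losses, Baturin [5] obtained $O(n^{-1/(d-1)})$ at fixed levels and $O(n^{-1/(d+1)})$ near the infimum. Other results require $n$ to be at least the sample size or the dimension of $span\,G$ [15, 23], or they concern solutions with special stability properties [13, 21]. These works deal with paths. We treat families of all dimensions up to a multiple of $n$, for arbitrary continuously parameterized bases, with rates that depend neither on $d$ nor on the sample size.

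Our main proof rounds coefficients by moving them to the boundary of a cube under the control of a potential, a device familiar from [1, 6, 16]. The additional point is that the potential is concave in more directions than the family has parameters, so that the moves can be made continuously. This use of an index bound is modelled on the proof of the Lefschetz hyperplane theorem in [2].

Section 2 fixes the notation and recalls two topological results. Section 3 contains the approximation theorem and a lower bound. Section 4 treats min–max values, and Section 5 sublevel sets of convex problems. Sections 6 and 7 give applications to eigenvalues and to learning from data, and Section 8 lists what remains open. The Appendix contains the examples for Section 5.

## 2. Preliminaries

Throughout, $(X,\|.\|)$ is a real Hilbert space. The Euclidean norm is denoted by $|.|$, the $l_1$-norm by $\|.\|_1$, and the unit sphere of $\mathbb R^{k+1}$ by $S^k$. We write $x_+=\max(x,0)$ and $[n]=\{1,\dots,n\}$.

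For a bounded set $G\subset X$, let $s_G=\sup_{g\in G}\|g\|$. The *$G$-variation* $\|.\|_G$ is the Minkowski functional of $cl\,conv(G\cup-G)$. For integers $n>k\ge0$, put

$$\rho(n,k)=\frac1{\sqrt{n+1}-\sqrt{k+1}}.$$

A functional $\Phi:X\to\mathbb R$ is *$L$-smooth* if its gradient is Lipschitz with constant $L$. In this case

$$\Phi(f+e)\le\Phi(f)+\langle\nabla\Phi(f),e\rangle+\tfrac L2\|e\|^2.\tag{2.1}$$

The letter $T$ always denotes a space homeomorphic to a finite simplicial complex of dimension at most $k$. A *family* is a continuous map defined on $T$. It is *contractible* in a set if it is homotopic within that set to a constant map.

A family $w:T\to\mathbb R^N$ is *$n$-sparse* if every point has a neighborhood on which all but at most $n$ coordinates of $w$ vanish identically. Suppose merely that each vector $w(t)$ has at most $n$ nonzero entries. Then, for every $\delta>0$, the family $\operatorname{sign}(w_i)(|w_i|-\delta)_+$ is $n$-sparse. This change is arbitrarily small, preserves oddness, and does not increase the $l_1$-norm. So, whenever an arbitrarily small extra error is allowed, it suffices to check sparsity pointwise.

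**Proposition 2.1.** *Let $\eta>0$.*

*(i) For every open $U\subseteq T$ and continuous $v:U\to\mathbb R^{k+1}$, there is a continuous $v':U\to\mathbb R^{k+1}\setminus\{0\}$ with $|v'-v|\le\eta$.*

*(ii) For every family $u:T\to\mathbb R^n$, there are a family $u'$ with $|u'-u|\le\eta$ and a number $\delta\in(0,\eta]$ such that no interval of length $\delta$ contains $k+2$ coordinates of any $u'(t)$.*

*Proof.* Item (i) is the instability of values of maps into a space of higher dimension [10, Theorem VI 1]. For (ii), take the sets of $k+2$ coordinates one at a time. Apply (i) to the differences between one coordinate of the set and the other $k+1$. Since $T$ is compact, sufficiently small later perturbations preserve the earlier conclusions, and a uniform $\delta$ exists. □

For finite sets $Z$ and $S$, let $P(Z,S)$ be the space of tuples $(\pi_j)_{j\in S}$ of probability vectors on $Z$ with pairwise disjoint supports. The next result is due to Bárány, Shlosman, and Szűcs [3, Lemma 1]; see also [7, Theorem 3.4].

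**Proposition 2.2.** *If $|Z|\ge|S|$, then $P(Z,S)$ is nonempty and $(|Z|-|S|-1)$-connected.*

## 3. Variable-basis approximation of continuous families

A point of a cube can be moved to the boundary along a given line without increasing a given linear functional. The choice between the two directions of the line is not continuous. The next lemma shows that, for a $k$-parameter family, a subspace of dimension $k+1$ removes this obstacle.

**Lemma 3.1.** *Let $Q=[0,\tau]^q$. Let $Y\subseteq\mathbb R^q$ be a $(k+1)$-dimensional subspace on which any $k+1$ coordinate functionals are linearly independent. For all families $x:T\to Q$ and $\xi:T\to\mathbb R^q$ and every $\eta>0$, there is a family $d:T\to Y$ such that for all $t$:*

*(i) $x(t)+d(t)\in\partial Q$, and $d(t)=0$ if $x(t)\in\partial Q$;*

*(ii) $\langle\xi(t),d(t)\rangle\le\eta$.*

*Proof.* The function $E(x)=\sum_i\sqrt{x_i(\tau-x_i)}$ is concave on $Q$, and $0\le E\le q\tau$. Let $U=\{t:x(t)\in int\,Q\}$, let $\Pi$ be the orthogonal projection onto $Y$, and let $\delta>0$. By Proposition 2.1 (i), there is a continuous $v:U\to Y\setminus\{0\}$ with

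$$\big|v(t)+\Pi\big(\xi(t)+\delta\nabla E(x(t))\big)\big|\le\delta.\tag{3.1}$$

For $t\in U$, let $d(t)$ be the positive multiple of $v(t)$ for which $x(t)+d(t)\in\partial Q$. It is continuous on $U$. Set $d=0$ outside $U$. Then (i) holds.

On $U$, (3.1) gives

$$\langle\xi+\delta\nabla E(x),d\rangle\le-\langle v,d\rangle+\delta|d|\le\delta q\tau.$$

By concavity, $\langle\nabla E(x),d\rangle\ge E(x+d)-E(x)\ge-q\tau$. Hence $\langle\xi,d\rangle\le2\delta q\tau$, and (ii) holds for small $\delta$.

It remains to prove continuity at a point $t_0\notin U$. If it fails, there are $t_l\in U$ with $t_l\to t_0$ and $d(t_l)\to d_0\ne0$. Let $\nu_i$, $i\in I$, be the outer unit normals of the facets of $Q$ containing $x(t_0)$. Since $x(t_0)+d_0\in Q$,

$$\langle\nu_i,d_0\rangle\le0\qquad(i\in I).\tag{3.2}$$

The nonzero vector $d_0\in Y$ has at most $k$ zero coordinates, and the corresponding functionals are independent on $Y$. So a small perturbation of $d_0$ gives $z\in Y$ with $\langle\nu_i,z\rangle<0$ for all $i\in I$.

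By (3.1) and the form of $E$,

$$v(t_l)=\sum_{i\in I}\mu_{il}\,\Pi\nu_i+O(1),\qquad\text{where }\mu_{il}\to+\infty.$$

Along a subsequence, $v(t_l)/\sum_i\mu_{il}\to\Pi\nu$, where $\nu$ is a convex combination of the $\nu_i$. As $\langle\Pi\nu,z\rangle<0$, we have $\Pi\nu\neq0$. Therefore $d_0$ is a positive multiple of $\Pi\nu$, and $\langle\nu,d_0\rangle>0$. This contradicts (3.2). □

**Theorem 3.2.** *Let $j\ge0$ and $n>k+j$. Let $g_1,\dots,g_N,b_1,\dots,b_j:T\to X$ and $w:T\to\mathbb R^N$ be families with $\|g_i(t)\|\le s$ and $\|w(t)\|_1\le V$. For every $\eta>0$, there is an $n$-sparse family $w'$ such that, with $e=\sum_i(w_i'-w_i)g_i$, the following hold for all $t$:*

*(i) $\|w'(t)\|_1\le\|w(t)\|_1$;*

*(ii) $\|e(t)\|\le sV\rho(n,k+j)+\eta$;*

*(iii) $|\langle b_l(t),e(t)\rangle|\le\eta$ for $l=1,\dots,j$.*

*If $T=S^k$, $j=0$, the $g_i$ are constant, and $w$ is odd, then $w'$ can be chosen odd.*

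*Proof.* By scaling, assume $s=V=1$. Write $\rho=\rho(n,k+j)$ and $\Lambda=(\rho+\eta)/\eta$, and put

$$u_i=\big(g_i,\Lambda\langle b_1,g_i\rangle,\dots,\Lambda\langle b_j,g_i\rangle\big):T\to X\oplus\mathbb R^j.$$

Both (ii) and (iii) follow from the inequality $\|\sum_i(w_i'-w_i)u_i\|\le\rho+\eta$. In proving it, we use only that the $X$-components of the $u_i$ have norms at most one.

*Step 1: constant $u_i$ and nonnegative $w$.* Put

$$\kappa=k+j+1,\qquad\omega=\rho\sqrt{n+1},\qquad\tau=\frac{\rho}{\sqrt{n+1}},\qquad q=\big\lfloor\sqrt{\kappa(n+1)}\big\rfloor+1.$$

Then

$$\omega\tau=\rho^2,\qquad q\Big(1-\frac1\omega\Big)>\kappa,\qquad\frac1\tau+\sqrt{\kappa(n+1)}=n+1.\tag{3.3}$$

For a nonnegative vector $x$, define

$$\Psi(t,x)=\Big\|\sum_i(x_i-w_i(t))u_i\Big\|^2+\omega\sum_ix_i(\tau-x_i)_+ .$$

We start from the family $x=w$, for which $\Psi\le\omega\tau=\rho^2$. Call a coordinate *fractional* if it lies in $(0,\tau)$. We modify $x$ once for each $q$-element set $S\subseteq[N]$, in any order.

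Fix $S$. The Gram matrix of the $X$-components of $u_i$, $i\in S$, has trace at most $q$. So at most $q/\omega$ of its eigenvalues are $\ge\omega$, and by (3.3) at least $k+j+2$ are smaller than $\omega$. In the span of the corresponding eigenvectors, impose $j+1$ linear conditions: $\sum_iv_i=0$, and the $\mathbb R^j$-component of $\sum_iv_iu_i$ vanishes. We obtain a $(k+1)$-dimensional subspace $Y$ of $H=\{v\in\mathbb R^S:\sum_iv_i=0\}$ such that

$$\Big\|\sum_{i\in S}v_iu_i\Big\|^2<\omega|v|^2\qquad(v\in Y\setminus\{0\}).\tag{3.4}$$

This property survives small perturbations of $Y$ within $H$. Since $q\ge k+2$, any $k+1$ coordinate functionals are independent on $H$, and hence on a generic $(k+1)$-dimensional subspace of $H$. So we may assume that $Y$ satisfies the hypothesis of Lemma 3.1.

Apply that lemma, with a tolerance $\eta'$, to the family $(\min(x_i(t),\tau))_{i\in S}$ and to

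$$\xi_i=2\Big\langle u_i,\sum_l(x_l-w_l)u_l\Big\rangle+\omega(\tau-2x_i)\qquad(i\in S).$$

Replace $x$ with $x+d$. The vector $d(t)$ is nonzero only if all coordinates in $S$ are fractional. In that case they remain in $[0,\tau]$, and by (3.4) the change of $\Psi$ is

$$\langle\xi,d\rangle+\Big\|\sum_{i\in S}d_iu_i\Big\|^2-\omega|d|^2\le\eta'.$$

After this modification, at every $t$ some coordinate in $S$ is not fractional. Such a coordinate is never changed again. In particular, zero coordinates remain zero. The sum of the coordinates is preserved throughout.

When all sets $S$ have been treated, each $x(t)$ has at most $q-1\le\sqrt{\kappa(n+1)}$ fractional coordinates. It has at most $1/\tau$ coordinates that are $\ge\tau$, and strictly fewer if some coordinate is fractional. By (3.3), it has fewer than $n+1$ nonzero coordinates. Finally,

$$\Big\|\sum_i(x_i-w_i)u_i\Big\|^2\le\Psi\le\rho^2+\binom Nq\eta',$$

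and $\eta'$ is arbitrary.

*Step 2: the general case.* Choose a finite partition of unity $\{\varphi_l\}$ and points $t_l$ such that $\|u_i(t)-u_i(t_l)\|\le\delta$ for all $i$ whenever $\varphi_l(t)>0$. Apply Step 1 to the constant vectors $\pm u_i(t_l)$ with the weights $\varphi_l\,(\pm w_i)_+$. Denote the resulting weights by $x_{il}^\pm$, and put $w_i'=\sum_l(x_{il}^+-x_{il}^-)$.

Each $w'(t)$ has at most $n$ nonzero entries and satisfies (i). Since $x_{il}^\pm$ vanishes where $\varphi_l$ does, $\sum_i(w_i'-w_i)u_i$ differs from the error in Step 1 by at most $2\delta$ in norm. It suffices to take $\delta$ small.

*Step 3: odd families.* Run Step 1 with the vectors $\pm g_i$ and the weights $x_i^\pm=(\pm w_i)_+$. Let a bar denote the exchange of the two signs. Then $x(-t)=\overline{x(t)}$ and $\Psi(-t,\bar x)=\Psi(t,x)$. Treat $S$ and $\bar S$ together, by adding $d(t)+\overline{d(-t)}$, where $d$ is the modification for $S$. Since $x_i^+x_i^-=0$, at most one of the two summands is nonzero at any $t$. So the estimates are unchanged, the symmetry is preserved, and $w'=x^+-x^-$ is odd. □

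Let $\Phi$ be $L$-smooth and let $h:T\to X$ be any family. Taking $j=1$ and $b_1=\nabla\Phi\circ h$, we see from (2.1) that $w'$ can be chosen so that

$$\Phi(h(t)+e(t))\le\Phi(h(t))+\tfrac L2s^2V^2\rho(n,k+1)^2+\eta.\tag{3.5}$$

The next theorem is the Maurey–Jones–Barron estimate for families.

**Theorem 3.3.** *Let $G\subset X$ be bounded, $F:T\to X$ be a family with $\|F(t)\|_G\le V$ for all $t$, and $\eta>0$.*

*(i) For every $n>k$, there is a family $h:T\to span_nG$ with*

$$\max_{t\in T}\|h(t)-F(t)\|\le\frac{s_GV}{\sqrt{n+1}-\sqrt{k+1}}+\eta.$$

*(ii) If $T=S^k$ and $F$ is odd, then $h$ in (i) can be chosen odd.*

*(iii) For every $n>k+1$ and every family $b:T\to X$, there is a family $h:T\to span_nG$ with $\|h-F\|\le s_GV\rho(n,k+1)+\eta$ and $|\langle b,h-F\rangle|\le\eta$ on $T$.*

*Proof.* Each $F(t)$ lies in the closure of $V\,conv(G\cup-G)$. A finite partition of unity therefore gives $g_1,\dots,g_N\in G$ and a family $w$ with $\|w\|_1\le V$ such that $\sum_iw_ig_i$ is uniformly as close to $F$ as we wish. If $F$ is odd, replace $w(t)$ with $(w(t)-w(-t))/2$. Now apply Theorem 3.2. □

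**Proposition 3.4.** *For all $n>k\ge0$, there are a Hilbert space, a subset $G$ with $s_G=1$, and a family $F$ on the closed unit ball of $\mathbb R^k$ with $\|F(t)\|_G\le1$, such that every family $h$ with values in $span_nG$ satisfies*

$$\max_t\|h(t)-F(t)\|\ge\frac1{2+\sqrt{n-k}}.$$

*Proof.* Put $m=n-k$, $p=1/(1+\sqrt m)$, and $r=1/(2+\sqrt m)$. Let $X=\mathbb R^k\oplus l_2$, and let $e_0,e_1,\dots$ be the standard basis of $l_2$. Let $G=G_1\cup G_2$, where $G_1$ is a countable dense subset of the unit sphere of $\mathbb R^k$ and

$$G_2=\{\sqrt p\,e_0+\sqrt{1-p}\,e_i:i\ge1\}.$$

Averaging shows that $\sqrt p\,e_0\in cl\,conv\,G_2$. So $F(t)=(rt,(1-r)\sqrt p\,e_0)$ has variation at most one. Moreover,

$$\|\sqrt p\,e_0-span_mG_2\|^2=\min_{x\in\mathbb R}\Big(p(1-x)^2+\frac{(1-p)x^2}m\Big)=p^2.$$

Suppose that $h=(h_1,h_2)$ satisfies $\max\|h-F\|<r$. For all small $z\in\mathbb R^k$, the map $t\mapsto t-(h_1(t)-z)/r$ sends the ball into itself. By Brouwer's theorem, the range of $h_1$ contains a neighborhood of zero. Countably many proper subspaces cannot cover it. Hence, for some $t$, every representation of $h(t)$ uses at least $k$ elements of $G_1$. For this $t$ we have $h_2(t)\in span_mG_2$, and the error is at least $(1-r)p=r$, a contradiction. □

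Thus, when $s_GV=1$ and $\varepsilon<1/3$, the least degree $n(k,\varepsilon)$ that guarantees accuracy $\varepsilon$ satisfies

$$k+(1/\varepsilon-2)^2\le n(k,\varepsilon)\le(\sqrt{k+1}+1/\varepsilon)^2.\tag{3.6}$$

As $\varepsilon\to0$, the ratio of the two bounds is at most $2+o(1)$, uniformly in $k$. It tends to one if $k\varepsilon^2\to0$ or $k\varepsilon^2\to\infty$.

## 4. Rates of approximation of min–max values

Let $M\subseteq X$, let $\Phi:X\to\mathbb R$ be continuous, and let $\Gamma$ be a class of families $T\to M$. The min–max value of $\Phi$ and its extended Ritz approximation are

$$v=\inf_{F\in\Gamma}\max_{t\in T}\Phi(F(t)),\qquad v_n=\inf_{h\in\Gamma,\ h(T)\subseteq span_nG}\ \max_{t\in T}\Phi(h(t)).$$

Say that $F\in\Gamma$ has *margin* $r$ if $\Gamma$ contains every family $h:T\to M$ with $\max\|h-F\|<r$. For example, every path joining two given open sets has a positive margin in the class of such paths. Minimization is the case in which $T$ is a point and $\Gamma=M$.

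**Theorem 4.1.** *Let $G\subset X$ be bounded, $M$ be closed and convex with $0\in int\,M$, and $c$ be a Lipschitz constant of its Minkowski functional $p_M$. Let $F\in\Gamma$ have margin $r$ and satisfy $\Phi(F(t))\le v+\varepsilon$, $\|F(t)\|\le R$, and $\|F(t)\|_G\le V$ for all $t$.*

*(i) Let $\alpha$ be a continuous nondecreasing function such that $\Phi(f)-\Phi(F(t))\le\alpha(\|f-F(t)\|)$ for all $f\in M$ and $t\in T$. If $n>k$ and $(1+cR)s_GV\rho(n,k)<r$, then*

$$0\le v_n-v\le\alpha\left(\frac{(1+cR)\,s_GV}{\sqrt{n+1}-\sqrt{k+1}}\right)+\varepsilon.$$

*(ii) Let $M=X$, and let $\nabla\Phi$ be Lipschitz with constant $L$ on the $r$-neighborhood of $F(T)$. If $n>k+1$ and $s_GV\rho(n,k+1)<r$, then*

$$0\le v_n-v\le\frac{L\,s_G^2V^2}{2(\sqrt{n+1}-\sqrt{k+2})^2}+\varepsilon.$$

*Proof.* (i) Take $h$ from Theorem 3.3 (i). As in [14, Lemma 4.1], we rescale it into $M$. With $\lambda=1/\max(1,p_M(h))$, the family $\lambda h$ takes values in $M\cap span_nG$. Since $p_M(F)\le1$, we have $1-\lambda\le(p_M(h)-1)_+\le c\|h-F\|$. Hence

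$$\|\lambda h-F\|\le\lambda\|h-F\|+(1-\lambda)\|F\|\le(1+cR)\|h-F\|.$$

For small $\eta$, the margin condition gives $\lambda h\in\Gamma$. Estimate $\Phi(\lambda h)$ by means of $\alpha$ and let $\eta\to0$.

(ii) Take $h$ from Theorem 3.3 (iii) with $b=\nabla\Phi\circ F$. For small $\eta$ it belongs to $\Gamma$, and (2.1) applies with $f=F(t)$ and $e=h(t)-F(t)$. Let $\eta\to0$. □

For $k\le n/2$, the argument of $\alpha$ in (i) is of order $n^{-1/2}$, as in the estimate for minima in [14, Theorem 4.2]. Neither item requires $\Phi$ to be convex.

## 5. Estimates for sublevel sets of convex problems

In this section $G=\{g_a:a\in A\}$ is bounded, $A\subseteq\mathbb R^p$ is convex, and $a\mapsto g_a$ is continuous. Let $\Phi$ be convex and $L$-smooth, with $L,s_G>0$, and fix $V>0$ and $\mu\ge0$. The extended Ritz method leads to the minimization of

$$J(w,a)=\Phi\Big(\sum_{i=1}^nw_ig_{a_i}\Big)+\mu\|w\|_1\quad\text{over}\quad\Theta_n=\{(w,a)\in\mathbb R^n\times A^n:\|w\|_1\le V\}.$$

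Put

$$J^*=\inf_N\inf_{\Theta_N}J,\qquad D=\tfrac12Ls_G^2V^2,\qquad\Theta_n(\ell)=\{\theta\in\Theta_n:J(\theta)<\ell\}.$$

If $\mu>0$ and $\Phi$ is bounded below, a bound on $\|w\|_1$ holds automatically on each sublevel set.

We use two kinds of straight-line homotopy. If $w$ moves and $a$ is fixed, then by convexity $J$ does not exceed the larger of its two end values. If $w$ is fixed and $a_i$ moves only where $w_i=0$, then $J$ is constant.

For paths, the scheme of freeing some terms, relocating them, and interpolating comes from [9, 13]. Repeated exchange of terms is used in [20]. The next two lemmas carry out these operations in families, where the set of free terms depends on $t$.

**Lemma 5.1.** *Let $(w,a):T\to\mathbb R^n\times A^n$ be a family such that $w$ is $(n-m-k)$-sparse. Let $a_1^*,\dots,a_N^*\in A$, and let $\beta:T\to\mathbb R^N$ be $m$-sparse.*

*(i) There is a family $(\tilde w,\tilde a):T\to\mathbb R^n\times A^n$ such that $\tilde a_i=a_i$ wherever $w_i\ne0$, and*

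$$\sum_i\tilde w_ig_{\tilde a_i}=\sum_j\beta_jg_{a_j^*},\qquad\|\tilde w\|_1=\|\beta\|_1.\tag{5.1}$$

*(ii) If $\beta$ is constant and $n>m+k$, this family can be chosen contractible in the set of parameters satisfying (5.1).*

*Proof.* (i) Take a triangulation of $T$ so fine that each vertex $v$ has sets $Z(v)\subseteq[n]$ and $S(v)\subseteq[N]$ with the following properties: $|Z(v)|\ge m+k$, $|S(v)|\le m$, and on every simplex containing $v$ we have $w_i=0$ for $i\in Z(v)$ and $\beta_j=0$ for $j\notin S(v)$. For a simplex $\sigma$, put

$$Z(\sigma)=\bigcup_{v\in\sigma}Z(v),\qquad S(\sigma)=\bigcap_{v\in\sigma}S(v),$$

where $v$ runs over its vertices. The simplices with $j\in S(\sigma)$ form a subcomplex $T_j$, outside which $\beta_j=0$.

We construct continuous maps $\pi_j$ from $T_j$ to the probability vectors on $[n]$ such that, on each $\sigma$, the tuple $(\pi_j)_{j\in S(\sigma)}$ lies in $P(Z(\sigma),S(\sigma))$. Proceed by induction on $\dim\sigma$. Passing to a face enlarges $S$ and reduces $Z$, so the values already given on $\partial\sigma$ lie in the required space. By Proposition 2.2 that space is nonempty and $(k-1)$-connected. Hence the map extends to $\sigma$.

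Let $\hat\pi_j$ be the probability vector proportional to $((\pi_{ji}-\frac1{2n})_+)_{i\in[n]}$, and let

$$C_{ij}=\{t\in T_j:\pi_{ji}(t)\ge\tfrac1{2n}\}.$$

For fixed $i$, these closed sets are pairwise disjoint. If $t\in C_{ij}$, then $i\in Z(v)$ for a vertex $v$ of the smallest simplex containing $t$, so $w_i$ vanishes near $t$. Hence there are continuous functions $\chi_{ij}:T\to[0,1]$ that equal one on $C_{ij}$, vanish where $w_i\ne0$, and have disjoint supports for different $j$. Put

$$\tilde w_i=\sum_j\beta_j\hat\pi_{ji},\qquad\tilde a_i=a_i+\sum_j\chi_{ij}(a_j^*-a_i),\tag{5.2}$$

where $\beta_j\hat\pi_{ji}$ is extended by zero outside $T_j$. This family is continuous and has the required properties.

(ii) Discard the zero entries of $\beta$, so that $N\le m$, and take $S(v)=[N]$ for all $v$. The space $P([n],[N])$ is $k$-connected, so $\pi$ is homotopic in it to a constant map. Apply (5.2) to this homotopy on $T\times[0,1]$, with $w=0$ and with a constant in place of $a$. We obtain a homotopy satisfying (5.1). Its initial family differs from $(\tilde w,\tilde a)$ only in parameters $a_i$ carrying zero weight. Its final family differs from a constant family in the same way. Straight-line homotopies remove both differences. □

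**Lemma 5.2.** *Let $\kappa=k+2$ and $n\ge20\kappa$. For every family $(w,a):T\to\Theta_n$ and every $\eta>0$, there is an $(n-5\kappa)$-sparse family $w'$ such that, on $T$, $\|w'\|_1\le\|w\|_1$ and*

$$J(w',a)\le J(w,a)+\frac{400\kappa D}{n^2}+\eta.$$

*Proof.* We first select the smallest weights continuously. By Proposition 2.1 (ii), there are a family $u$ with $|u_i-|w_i||\le\delta_0$ and a number $\delta\le\delta_0$ such that no interval of length $\delta$ contains $\kappa$ coordinates of $u(t)$. Let $u^*(t)$ be the $9\kappa$-th smallest coordinate of $u(t)$, and put

$$\chi_i=\min\big(1,(1-(u_i-u^*)/\delta)_+\big).$$

At each $t$, at least $9\kappa$ of the $\chi_i$ equal one and at most $10\kappa$ are positive.

At least $n-9\kappa\ge11n/20$ coordinates of $u$ are $\ge u^*$, so $u^*\le20V/(11n)+\delta_0$. For small $\delta_0$, it follows that $|w_i|\le2V/n$ whenever $\chi_i>0$. Thus the vector $(\chi_iw_i)$ has $l_1$-norm at most $20\kappa V/n$.

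Apply Theorem 3.2, in the form (3.5), to these weights, with $g_i=g_{a_i}$, $h=\sum_iw_ig_{a_i}$, and sparsity $4\kappa-1$. Call the result $x$, and put $w_i'=(1-\chi_i)w_i+x_i$. Each $w'(t)$ has more than $5\kappa$ zero entries, and $\|w'\|_1\le\|w\|_1$. Since $\rho(4\kappa-1,k+1)^2=1/\kappa$, the increase of $J$ is at most $(20\kappa/n)^2D/\kappa$, up to an arbitrarily small error. □

**Theorem 5.3.** *Let $n\ge20(k+2)$ and $\ell\ge J^*+50D/n$. Then every family $T\to\Theta_n(\ell)$ is contractible in*

$$\Theta_n\Big(\ell+\frac{400(k+2)D}{n^2}\Big).$$

*Proof.* Put $\kappa=k+2$, $\lambda=20\kappa/n\le1$, and $\zeta=400\kappa D/n^2=\lambda^2D/\kappa$. Choose $\theta^*=(\beta^*,a^*)$ in some $\Theta_N$ with $J(\theta^*)\le J^*+D/n$, and let $f=\sum_j\beta_j^*g_{a_j^*}$.

*Step 1: descent.* Given a family $(w,a)$ in $\Theta_n(\ell)$, move $w$ linearly to the family $w'$ of Lemma 5.2. For small $\eta$, this homotopy stays in $\Theta_n(\ell+\zeta)$. Put

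$$h=(1-\lambda)\sum_iw_i'g_{a_i}+\lambda f.$$

Apply (3.5) with this $h$, the vectors $g_{a_j^*}$, the constant weights $\lambda\beta^*$, and sparsity $m=4\kappa-1$. Call the result $\beta$. Since $m+k\le5\kappa$, Lemma 5.1 (i) applies to $(w',a)$ and $\beta$.

Move $a$ linearly to $\tilde a$, and then move $w'$ linearly to $w''=(1-\lambda)w'+\tilde w$. By (3.5), (5.1), and convexity,

$$J(w'',\tilde a)\le(1-\lambda)J(w',a)+\lambda J(\theta^*)+\zeta+\eta.$$

Let $\Delta$ and $\Delta'$ be the maxima of $J-J(\theta^*)$ on the families $(w,a)$ and $(w'',\tilde a)$. If $2\eta\le\lambda\zeta$, then $\Delta'\le(1-\lambda)\Delta+2\zeta$, that is,

$$\Delta'-\frac{40D}n\le(1-\lambda)\Big(\Delta-\frac{40D}n\Big).$$

So the new family lies in $\Theta_n(\ell)$, and the whole homotopy lies in $\Theta_n(\ell+\zeta)$. After finitely many repetitions, we reach a family on which $J\le J^*+42D/n$.

*Step 2: contraction.* Now put $m=\lceil n/5\rceil$ and $n_1=n-m-k$. As $n_1+1\ge3n/4$ and $2\le\kappa\le n/20$, we have

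$$\rho(n_1,k+1)^2<3/n,\qquad\rho(m,1)^2<20/n.$$

By (3.5), we can move the weights linearly to an $n_1$-sparse family while keeping $J\le J^*+45D/n$. By (3.5) applied on a one-point space, there is a constant vector $\beta$ with at most $m$ nonzero entries, $\|\beta\|_1\le V$, and $J(\beta,a^*)\le J^*+21D/n$.

Take $(\tilde w,\tilde a)$ from Lemma 5.1 (ii). Move the parameters $a$ to $\tilde a$, then move the weights to $\tilde w$, and finally contract the resulting family. Throughout this step, $J\le J^*+45D/n<\ell$. □

**Corollary 5.4.** *Let $n\ge20(k+2)$, and let $\ell$ be arbitrary.*

*(i) Every family $T\to\Theta_n(\ell)$ is contractible in $\Theta_n(\ell+70D/n)$.*

*(ii) If $\Phi$ is convex and Lipschitz with constant $\Lambda>0$, but not necessarily smooth, then every such family is contractible in $\Theta_n(\ell+9\Lambda s_GV/\sqrt n)$.*

*Proof.* (i) If $\Theta_n(\ell)$ is nonempty, then $\ell>J^*$. Apply Theorem 5.3 at the level $\ell+50D/n$, and note that $400(k+2)/n^2\le20/n$.

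(ii) The Moreau envelope $\Phi_L(f)=\inf_h(\Phi(h)+\frac L2\|f-h\|^2)$ is convex and $L$-smooth, and $0\le\Phi-\Phi_L\le\Lambda^2/(2L)$. By (i) applied to $\Phi_L$, it suffices to raise the level by $35Ls_G^2V^2/n+\Lambda^2/(2L)$. The minimum of this expression over $L$ is $\sqrt{70}\,\Lambda s_GV/\sqrt n$. □

Theorem 5.3 involves three orders of magnitude: the increase of the level, the threshold for the level, and the range of dimensions. The next proposition, proved in the Appendix, gives lower bounds of the same orders.

**Proposition 5.5.** *Let $n\ge2$. Each of the following occurs for some best approximation problem $\Phi=\|\cdot-f\|^2$ with $\mu=0$, $V=4$, $s_G\le\sqrt2$, and $J^*=0$:*

*(i) for any given $k$ with $(k+1)^3\le n^2$, a $k$-sphere on which $J=1$ is not contractible in $\Theta_n(1+(k+1)/(4n^2))$;*

*(ii) two points at which $J=0$ cannot be joined in $\Theta_n(1/(2n+1))$;*

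*(iii) an $(n-1)$-sphere on which $J=0$ is not contractible in $\Theta_n(1)$.*

## 6. Application to eigenvalue problems

Let $X$ be infinite-dimensional, and let $B$ be a compact, self-adjoint, positive definite operator on $X$. Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of the problem $u=\lambda Bu$, and let $\mathcal Q(u)=\|u\|^2/\langle Bu,u\rangle$ be the Rayleigh quotient. Symmetric coercive elliptic problems on bounded domains take this form when $\|.\|$ is the energy norm.

The classical Rayleigh–Ritz method minimizes $\max\mathcal Q$ over the $(k+1)$-dimensional subspaces of a trial space. For the nonlinear set $span_nG$ we use odd spheres, as in Lusternik–Schnirelmann theory [18]:

$$\lambda_{k+1,n}=\inf\Big\{\max_{t\in S^k}\mathcal Q(h(t)):\ h:S^k\to span_nG\setminus\{0\}\text{ continuous and odd}\Big\}.$$

**Theorem 6.1.** *Let $E$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_{k+1}$, and suppose that $\|u\|_G\le V\|u\|$ on $E$. If $n>k$ and $s_GV\rho(n,k)<1$, then*

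$$0\le\frac{\lambda_{k+1,n}-\lambda_{k+1}}{\lambda_{k+1,n}}\le\frac{s_G^2V^2}{(\sqrt{n+1}-\sqrt{k+1})^2}.$$

*Proof.* By the Borsuk–Ulam theorem, every admissible $h$ takes a value orthogonal to the first $k$ eigenvectors. So $\lambda_{k+1,n}\ge\lambda_{k+1}$.

Identify $S^k$ with the unit sphere of $E$, and take any $\delta$ with $s_GV\rho(n,k)<\delta<1$. Theorem 3.3 (ii) gives an odd family $h$ in $span_nG$ with $\|h(u)-u\|\le\delta$. Then $h(u)\ne0$, and the sine of its angle with $u$ is at most $\delta$. With $\Pi_E$ the orthogonal projection onto $E$, we get

$$\langle Bh,h\rangle\ge\frac{\|\Pi_Eh\|^2}{\lambda_{k+1}}\ge\frac{(1-\delta^2)\|h\|^2}{\lambda_{k+1}}.$$

Hence $\lambda_{k+1,n}\le\lambda_{k+1}/(1-\delta^2)$. Let $\delta$ decrease to $s_GV\rho(n,k)$. □

It matters that the $n$ basis elements may change along the sphere. Let $X=E\oplus l_2$ with $\dim E=k+1$. Let $B$ be the identity on $E$ and have norm $\varepsilon<1$ on $l_2$, so that $\lambda_{k+1}=1$. Take $G=\{u_i+e_i\}$, where the unit vectors $u_i\in E$ cluster at every unit vector of $E$. Then $s_G=\sqrt2$ and one can take $V=1$. So $\lambda_{k+1,n}=1+O(1/n)$, uniformly for $k\le n/2$.

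On the other hand, the Gram matrix of any $n$ of the $u_i$ has trace $n$, so its $(k+1)$-th largest eigenvalue is at most $1/x$, where $x=(k+1)/n$. Hence every $(k+1)$-dimensional subspace of the span of $n$ fixed elements of $G$ contains some $h\neq0$ with $\|h-\Pi_Eh\|^2\ge x\|\Pi_Eh\|^2$. For this $h$, $\mathcal Q(h)\ge(1+x)/(1+\varepsilon x)$. For small $\varepsilon$, the classical method thus has an error of about $(k+1)/n$ or more, even with the best choice of $n$ elements.

## 7. Application to learning from data

Let $K$ be a continuous positive semidefinite kernel on a convex set $\Omega\subseteq\mathbb R^d$, with $0<c_K^2=\sup_xK(x,x)<\infty$. Given a sample $(x_i,y_i)\in\Omega\times\mathbb R$, $i=1,\dots,m$, and $\gamma>0$, consider on the reproducing kernel Hilbert space of $K$ the functional

$$\mathcal E_{\gamma,K}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2.$$

Let $g^o$ be its minimum point. In [14, Section 7], the infimum of $\mathcal E_{\gamma,K}$ over expansions with $n$ free centers is compared with $\mathcal E_{\gamma,K}(g^o)$. We can describe the sublevel sets of this problem. Use the notation of Section 5 with $\Phi=\mathcal E_{\gamma,K}$, $g_a=K(a,\cdot)$, $A=\Omega$, and $\mu=0$.

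**Theorem 7.1.** *Let $V>0$ satisfy $V\ge\gamma^{-1}(\frac1m\sum_iy_i^2)^{1/2}$, and let $D=(c_K^2+\gamma)c_K^2V^2$. If $n\ge20(k+2)$ and $\ell\ge\mathcal E_{\gamma,K}(g^o)+50D/n$, then every family $T\to\Theta_n(\ell)$ is contractible in $\Theta_n(\ell+400(k+2)D/n^2)$.*

*Proof.* We have $s_G=c_K$, and the functional is convex and $2(c_K^2+\gamma)$-smooth. Its gradient vanishes at $g^o$, so

$$g^o=\frac1{\gamma m}\sum_i(y_i-g^o(x_i))K(x_i,\cdot).$$

By the Cauchy–Schwarz inequality and $\mathcal E_{\gamma,K}(g^o)\le\mathcal E_{\gamma,K}(0)$, these coefficients have $l_1$-norm at most $V$. Thus $J^*=\mathcal E_{\gamma,K}(g^o)$, and Theorem 5.3 applies. □

For bounded outputs $y_i$, none of the constants depends on $m$ or $d$. So the result applies when there are far fewer centers than data.

## 8. Discussion

The cost of approximating a $k$-parameter family continuously is additive in $k$. For this reason, min–max values of order proportional to $n$ obey the same rates as minima. For the same reason, the homotopy classes of such order that the extended Ritz method creates in a convex problem disappear after a small increase of the level. As with minima, the estimates are useful when the relevant variation is moderate, and that variation may itself grow with $k$ or with the number of variables.

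Several points remain open. The bounds in (3.6) differ by a factor of up to two when $k$ and $\varepsilon^{-2}$ are comparable. The linear dependence on $k$ in Theorem 5.3 has been shown to be necessary only for $k+1\le n^{2/3}$, and the numerical constants there have not been optimized. The eigenvalue count behind (3.4) uses the inner product, so $\mathcal L_p$-spaces need a different argument. Finally, our proofs establish the existence of approximating families and homotopies, and give no efficient algorithm for computing them.

## Appendix A

*Proof of Proposition 5.5.* (i) Choose $z_0,\dots,z_{n-1}\in\mathbb R^{k+1}$, any $k+1$ of which are linearly independent. By compactness, there is $\delta>0$ such that, for each $t\in S^k$, at most $k$ of the numbers

$$\omega_i(t)=\frac{(1-|\langle t,z_i\rangle|/\delta)_+}{k+1}\qquad(1\le i<n)$$

are nonzero. Let $e_0,\dots,e_n$ be orthonormal, and let $A$ be the ball of radius $n+1$ about zero in $\mathbb R^{k+1}$. Write $\varphi(a)=|\sin(\pi|a|)|$. Put $g_0=0$ and

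$$g_a=\begin{cases}\varphi(a)\big(e_0-\sum_{i=1}^{n-1}\omega_i(a/|a|)\,e_i\big),&0<|a|\le1,\\ \varphi(a)\,e_i,&i\le|a|\le i+1,\quad1\le i\le n.\end{cases}$$

Let $f=e_0+e_n+\frac1n\sum_{i=1}^{n-1}e_i$. Number the $n$ terms by $0,\dots,n-1$, and define $\theta(t)$ for $t\in S^k$ by

$$a_i=(i+\tfrac12)t,\qquad w_0=1,\qquad w_i=\tfrac1n+\omega_i(t)\quad(i\ge1).$$

These parameters represent $f-e_n$ and satisfy $\|w\|_1\le3$. So $J(\theta(t))=1$, and adding one more term shows that $J^*=0$.

Let $O=\Theta_n(1+(k+1)/(4n^2))$. It suffices to construct a continuous $\psi:O\to\mathbb R^{k+1}\setminus\{0\}$ with $\psi(\theta(t))=t$.

Put $c_i=(w_i)_+\varphi(a_i)$ if $i\le|a_i|\le i+1$, and $c_i=0$ otherwise. These functions are continuous, and so is $\xi=\min(1,2n\min_ic_i)$. At points of $O$ where $\xi>0$, write $t=a_0/|a_0|$. There,

$$J-1=(c_0-1)^2+\sum_{i=1}^{n-1}\Big(\frac1n+c_0\omega_i(t)-c_i\Big)^2<\frac{k+1}{4n^2}\le\frac1{4(k+1)^2}.$$

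It follows that $c_0>1/2$, that at most $k$ indices satisfy $c_i\le1/(2n)$, and that $\langle t,z_i\rangle\ne0$ for each such index. Therefore

$$\nu=\sum_{i=1}^{n-1}(1-2nc_i)_+\operatorname{sign}\langle t,z_i\rangle\,z_i$$

is bounded and continuous on $\{\xi>0\}$. Where $0<\xi<1$, we have $\langle\nu,t\rangle>0$. There $\nu$ is also linearly independent of $z_0$, being a nonzero combination of at most $k$ of the other $z_i$. Define

$$\psi=(2\xi-1)_+\,t+\xi(1-\xi)\,\nu+(1-2\xi)_+\,z_0$$

where $\xi>0$, and $\psi=z_0$ where $\xi=0$. This map is continuous. It is nonzero for $\xi\ge1/2$ because $\langle\psi,t\rangle>0$, and for $0<\xi<1/2$ by linear independence. On the family $\theta$ we have $\xi=1$, so $\psi(\theta(t))=t$.

(ii) Let $e_0,\dots,e_{2n}$ be orthonormal and $f=e_0$. Split $[2n]$ into two blocks of size $n$. Put $u_i=e_0+e_i-\bar e_i$, where $\bar e_i$ is the mean of the $e_l$ over the block containing $i$. Let $A=[0,2n]$ and $g_a=|\sin\pi a|\,u_i$ for $a\in[i-1,i]$. The mean of the $u_i$ over either block equals $f$, which gives two points with $J=0$.

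For each block, consider the set of parameters for which more than $n/2$ terms are nonzero multiples of vectors of that block. These two sets are open and disjoint, so a path joining the two points must leave their union. At such a place, the represented function is $\sum_ic_iu_i$ with at most $n/2$ nonzero coefficients in each block. Let $x$ and $y$ be the sums of the coefficients over the two blocks. Then

$$J=(x+y-1)^2+\sum_ic_i^2-\frac{x^2+y^2}n\ge(x+y-1)^2+\frac{(x+y)^2}{2n}\ge\frac1{2n+1}.$$

(iii) Let $X=\mathbb R$, $f=1$, $A=[-1,1]$, and $g_a=|a|$. For $t$ on the boundary of $[-1,1]^n$, put

$$a=t,\qquad w_i=\frac{(2|t_i|-1)_+}{\sum_l(2|t_l|-1)_+|t_l|}.$$

Then $\|w\|_1\le2$ and $J=0$. On $\Theta_n(1)$ we have $a\ne0$. A contraction of this family in $\Theta_n(1)$ would therefore contract the boundary of the cube in $\mathbb R^n\setminus\{0\}$, which is impossible. □
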